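\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\U}{\mathcal{U}}
\SetAlFnt{\small}

\begin{document}

\title{Frugal Online Incentive Mechanisms by Symmetry: A Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowdsourcer must buy $L$ tasks from strategic users who arrive in random order. Zhao, Ma and Liu proposed two mechanisms for this problem, \emph{Hetero-OMZ} and \emph{Hetero-OMG}, and stated that both are efficient, individually rational, truthful, consumer sovereign and constantly frugal. Their frugality analysis compares the last stage of a run with a budget learned from the first half of the users. We prove this last-stage guarantee for \emph{Hetero-OMZ} from one inequality and the symmetry between the two halves, with no bound on the users' capacities. Their parameter improves from 8 to 2 in the secretary model. In the i.i.d.\ model their value 2 is incorrect, and we obtain 4. Their theorems cannot be proved as printed: a bound on the total payment needs an additive term, and \emph{Hetero-OMG} is not truthful. For bounded costs and steady arrivals, we prove such a bound for \emph{Hetero-OMZ} and for a truthful two-price replacement of \emph{Hetero-OMG}.
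\end{abstract}

\section{Introduction}
In mobile crowd sensing, a crowdsourcer pays smartphone users to take measurements. The users come and go, and their costs are private, so the crowdsourcer has to learn a price while it is already buying. A \emph{frugal} mechanism buys $L$ tasks for no more than a fully informed buyer would spend on a constant multiple of $L$ tasks.

The main result of Zhao, Ma and Liu \cite[Theorems 2 and 3]{zml} is that frugality can be combined with computational efficiency, individual rationality, truthfulness and consumer sovereignty. It is stated for \emph{Hetero-OMZ} when users leave immediately, and for \emph{Hetero-OMG} when they may wait. The frugality proof concerns the last stage of a run. It compares five sets of winners, imports an approximation lemma \cite{sm} and a concentration lemma \cite{bhz}, and treats the i.i.d.\ and secretary models separately, with two cases each.

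Our proof compares the two halves of the input directly with each other. With probability at least $1/2$, the $m$-th cheapest task of the second half costs no more than the $m$-th cheapest task of the first half. For a suitable $m$, the learned price is at least the latter cost, and the budget pays for $m$ tasks at that price. Lemmas \ref{lem:price} and \ref{lem:swap} prove these facts in a few lines. They give Theorem \ref{thm:omz} for both models at once, using only the symmetry of the halves and the sufficient supply that the original analysis also needs.

We do not prove the printed statements word for word, because three of their claims are false.
\begin{itemize}
\item Read literally, the definition of frugality in \cite{zml} cannot be met together with the other properties (Appendix A). We prove the last-stage form that is analyzed there. For bounded costs and steady arrivals, we also bound the expected payment of the entire run, with an additive term (Theorem \ref{thm:total}).
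\item The parameter value $\delta=2$ claimed for the i.i.d.\ model is too small (Appendix B). We show that $\delta=4$ suffices.
\item \emph{Hetero-OMG} is neither cost-truthful nor time-truthful (Example \ref{ex:omg}). We replace it by a mechanism with only two prices (Theorem \ref{thm:general}).
\end{itemize}
Table \ref{tab} compares the results. The only outside fact that we use is Chebyshev's inequality, and Theorem \ref{thm:omz} does not need it.

\begin{table*}[t]
\centering\footnotesize
\caption{The guarantees of \cite{zml} and of this paper, under the assumptions of Section \ref{sec:model}.}
\label{tab}
\begin{tabular}{lll}
\hline
Guarantee & In \cite{zml} & Here\\
\hline
Last stage buys $L/2$ tasks with constant probability & $\delta=8$, small capacities & $\delta=2$, any capacities, probability $\ge 1/2$\\
Last stage buys $L/2$ tasks in expectation & i.i.d.\ model, $\delta=2$ (incorrect) & i.i.d.\ and secretary models, $\delta=4$\\
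Payment of the entire run against the offline cost & not analyzed & in expectation, with an additive term\\
General intervals & \emph{Hetero-OMG} (not truthful) & \emph{Two-Price} (truthful)\\
\hline
\end{tabular}
\end{table*}

Section \ref{sec:model} fixes the model. Sections \ref{sec:zero} and \ref{sec:general} treat zero and general intervals. Section \ref{sec:related} discusses earlier work, and Section \ref{sec:end} concludes.

\section{System Model and Problem Formulation}
\label{sec:model}
\subsection{System Model}
The crowdsourcer wants $L$ tasks done in the time steps $1,\dots,T$, where $T\ge2$. Each of the $n$ users $i\in\U$ has a profile $(a_i,d_i,\tau_i,c_i)$: an arrival time, a departure time, a positive integer capacity, and a cost $c_i>0$ per task. It reports $(\hat a_i,\hat d_i,\tau_i,b_i)$, where $a_i\le\hat a_i\le\hat d_i\le d_i$ and $b_i>0$. By step $\hat d_i$ it is given $f_i\le\tau_i$ tasks and a total payment $P_i$, for a utility of $P_i-c_if_i$. We write $\tau=\max_i\tau_i$.

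For a set $X$ of users, list each bid $b_i$ exactly $\tau_i$ times, and sort the list as $x_1(X)\le x_2(X)\le\cdots$. Entries past the end are $\infty$. Let $C_X(K)$ be the sum of the first $K$ entries, interpolated linearly for fractional $K$. With true bids, this is the least offline cost of $K$ tasks from $X$. Each of the $k$ entries starting at position $r$ is at least $x_r(X)$, so
\begin{equation}\label{eq:basic}
k\,x_r(X)\le C_X(r+k-1).
\end{equation}

\subsection{User Model}
In the \emph{zero interval} model $a_i=d_i$. In the \emph{general interval} model the departures are arbitrary. In the \emph{secretary} model the pairs $(\tau_i,c_i)$ are fixed and the arrivals are random. The \emph{i.i.d.}\ model reduces to it by conditioning on the multiset of pairs, so we work in the secretary model.

Let $h=\lfloor T/2\rfloor$. Let $\U_1$ be the users who arrive by step $h$, and let $\U_2$ be the rest. We use two assumptions, and say each time which is needed.
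\begin{itemize}
\item \textbf{Symmetric arrivals:} $(\U_1,\U_2)$ and $(\U_2,\U_1)$ have the same distribution.
\item \textbf{Steady arrivals:} for every $t$, each user arrives by step $t$ with probability $t/T$, and no two of these events are positively correlated.
\end{itemize}
The analysis in \cite[Appendix A]{zml} takes $\U_1$ to be a uniformly random set of $n/2$ users, which is symmetric. Steadiness is used only to compare the total payment with $C_{\U}$. For even $T$, both assumptions hold if the arrival steps are drawn uniformly, with or without replacement.

We take all costs to be at most the initial price $\beta$, as in the examples and simulations of \cite{zml}. Theorem \ref{thm:omz} uses this only in a case that \cite{zml} leaves undefined.

\subsection{Design Objective}
We call the following the four \emph{basic properties}.
\begin{itemize}
\item \textbf{Computational efficiency:} each step takes polynomial time.
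\item \textbf{Individual rationality:} a true report gives nonnegative utility.
\item \textbf{Truthfulness:} reporting the true cost and times is a dominant strategy.
\item \textbf{Consumer sovereignty:} a user wins with a low enough bid, unless the current quota is already used up at its turn. This is the sense verified in \cite[Lemma 4]{zml}.
\end{itemize}
The fifth property is \textbf{constant frugality}, which is evaluated at true reports. Its definition in \cite{zml} asks for $L$ tasks in expectation and a total payment of at most $C_{\U}(\alpha L)$, for a constant $\alpha$. The analysis there works with a \emph{last-stage form}: for a constant $\delta$, the mechanism buys $L/2$ tasks from $\U_2$ within the budget $C_{\U_1}(\delta L/2)$, either in expectation or with constant probability \cite[Lemmas 7 and 9]{zml}.

\section{Online Mechanism under Zero Arrival-departure Interval Model}
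\label{sec:zero}
\subsection{Mechanism Design}
Algorithm \ref{alg:omz} restates \emph{Hetero-OMZ}. As in the original, early quotas may be fractional. For $K\ge1$ and a sample $X$ offering at least $K$ tasks, the learned price is
\begin{equation}\label{eq:price}
\begin{split}
p(X,K)&=x_r(X),\quad\text{where}\\
r&=\max\{s: s\,x_s(X)\le C_X(K)\}.
\end{split}
\end{equation}
This is the output of \cite[Algorithms 4 and 5]{zml}. Indeed, their greedy loop scans the users by increasing bid. It admits a user exactly when the position $s$ of that user's first entry satisfies $s\,x_s(X)\le C_X(K)$, and it returns the last admitted bid. If $K<1$ or the sample is too small, those algorithms return no value. We then put $p(X,K)=\beta$, which agrees with the worked examples in \cite{zml}.

\begin{algorithm}
\caption{\emph{Hetero-OMZ} \cite{zml}}
\label{alg:omz}
\KwIn{$L$, $T$, $\beta$, $\delta$}
$J\leftarrow\lfloor\log_2T\rfloor$; $(T',L',p)\leftarrow(2^{-J}T,\,2^{-J}L,\,\beta)$\;
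\For{$t=1,\dots,T$}{
  \ForEach{user $i$ arriving at step $t$ with $b_i\le p$}{
    $f_i\leftarrow\min\{\tau_i,\ L'-\text{tasks allocated so far}\}$\;
    $P_i\leftarrow pf_i$\;
  }
  \If{$t=\lfloor T'\rfloor$}{
    $p\leftarrow p(\{\text{users arrived so far}\},\,\delta L')$\;
    $T'\leftarrow2T'$; $L'\leftarrow2L'$\;
  }
}
\end{algorithm}

The last stage thus offers the price $p=p(\U_1,\delta L/2)$ to $\U_2$. Put $B=C_{\U_1}(\delta L/2)$. The proofs in \cite{zml} study a \emph{budget version}, whose last stage buys up to $\lfloor B/p\rfloor$ tasks instead of stopping at the quota $L$. We treat both versions.

\subsection{Mechanism Analysis}
\begin{lemma}\label{lem:basic}
Hetero-OMZ has the four basic properties in the zero interval model.
\end{lemma}
\begin{proof}
Each user faces a positive price and a quantity that do not depend on its bid. A true bid takes this offer exactly when the price covers the cost, which is optimal and gives nonnegative utility. A low enough bid wins whenever the quota has room. Since $a_i=d_i$, times cannot be misreported. The price is computed by sorting the users and scanning them.
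\end{proof}

\begin{lemma}\label{lem:price}
If $X$ offers at least $K$ tasks and $m$ is a positive integer with $2m-1\le K$, then
\[x_m(X)\le p(X,K)\le C_X(K)/m.\]
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, $m\,x_m\le C_X(2m-1)\le C_X(K)$. So $r\ge m$ in \eqref{eq:price}, and $x_m\le x_r\le C_X(K)/r\le C_X(K)/m$.
\end{proof}

\begin{lemma}\label{lem:swap}
If arrivals are symmetric and $\U$ offers at least $2m-1$ tasks, then with probability at least $1/2$,
\[x_m(\U_2)\le\min\{x_m(\U_1),\beta\}.\]
\end{lemma}
\begin{proof}
The events $x_m(\U_2)\le x_m(\U_1)$ and $x_m(\U_1)\le x_m(\U_2)$ are equally likely, and at least one of them occurs. The smaller of the two numbers is at most $\beta$, because one of the halves offers at least $m$ tasks.
\end{proof}

These lemmas give the main theorem.

\begin{theorem}\label{thm:omz}
In the zero interval model, Hetero-OMZ has the four basic properties. Suppose that arrivals are symmetric, costs are at most $\beta$, $\delta$ is a positive even integer, and $\U$ offers at least $\delta L/2$ tasks. Then, for arbitrary capacities:
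\begin{enumerate}
\item[(a)] The last stage of the budget version pays at most $B$. It buys at least $\delta L/4$ tasks with probability at least $1/2$, and hence at least $\delta L/8$ in expectation.
\item[(b)] If $\delta\ge4$, the last stage of the unmodified mechanism pays at most $B$, and the mechanism allocates all $L$ tasks with probability at least $1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The basic properties are Lemma \ref{lem:basic}. Let $K=\delta L/2$ and $m=\lceil K/2\rceil$, so that $2m-1\le K$. Then
\[\min\{x_m(\U_1),\beta\}\le p\le B/m.\]
This is Lemma \ref{lem:price} if $\U_1$ offers at least $K$ tasks; otherwise $p=\beta$ and $B=\infty$. So $B$ always pays for $m$ tasks at price $p$. By Lemma \ref{lem:swap}, with probability at least $1/2$ the users of $\U_2$ offer at least $m$ tasks at that price. Now (a) follows from $m\ge\delta L/4$, and (b) follows from $m\ge L$.
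\end{proof}

If $\U_1$ always offers at least $\delta L/2$ tasks, as \cite{zml} needs in order to define $B$, then the bound on costs is not used. Part (a) with $\delta=8$ contains \cite[Lemma 9]{zml} without its hypothesis of small capacities, and $\delta=2$ already gives that lemma's conclusion. With $\delta=4$ it gives the conclusion of \cite[Lemma 7]{zml}.

\subsection{Total Payment}
The proof of the last-stage form is complete. We now go beyond the analysis in \cite{zml} by counting all stages and comparing with the offline cost over all users. Let $A_t$ be the set of users who arrive by step $t$.

\begin{lemma}\label{lem:cheb}
Suppose that arrivals are steady, $M$ is a positive integer, and $0<K\le tM/(2T)$. Then
\[\Pr[x_{\lceil K\rceil}(A_t)>x_M(\U)]\le2\tau/K.\]
\end{lemma}
\begin{proof}
We may assume $x_M(\U)<\infty$. Fix $M$ cheapest tasks of $\U$. Let user $i$ own $w_i\le\tau$ of them, and let $A_t$ own $Y$ of them. With $\rho=t/T$, the mean of $Y$ is $\rho M$ and its variance is at most $\rho\sum_iw_i^2\le\rho\tau M$. The event in question implies $Y<K\le\rho M/2$. By Chebyshev's inequality, its probability is at most $4\tau/(\rho M)\le2\tau/K$.
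\end{proof}

\begin{theorem}\label{thm:total}
In the zero interval model, with steady arrivals, costs at most $\beta$ and a positive integer $\delta$, the expected total payment of Hetero-OMZ is at most
\[C_{\U}\bigl((4\delta+1)L\bigr)+\beta\Bigl(\frac{4\tau}{\delta}\log_2T+\frac{2L}{T}\Bigr).\]
\end{theorem}
\begin{proof}
Let $M=4\delta L$ and $q=x_M(\U)$, which we may assume finite. By \eqref{eq:basic}, the tasks bought at prices up to $q$ cost at most $Lq\le C_{\U}(M+L)$. Each other task costs at most $\beta$, so it remains to count those tasks.

The first stage buys at most $2^{-J}L\le2L/T$ tasks. Each later price is computed at a step $t=\lfloor2^{-j}T\rfloor$ with $K=\delta2^{-j}L$, where $1\le j\le J$, and it is paid for at most $2K/\delta$ tasks. If $K\ge1$ and $x_{\lceil K\rceil}(A_t)\le q$, this price is at most $q$. Otherwise \eqref{eq:price} would give $r>K$ and $r\,x_r>Kq\ge C_{A_t}(K)$, a contradiction.

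Since $t/T\ge2^{-j-1}$, Lemma \ref{lem:cheb} shows that the price exceeds $q$ with probability at most $2\tau/K$. For $K<1$ this bound is trivial. Each of the $J$ later stages therefore buys at most $4\tau/\delta$ tasks above the price $q$ in expectation.
\end{proof}

For comparison with the literal definition, let arrivals be symmetric and steady, let $\U$ offer at least $4L$ tasks, and run \emph{Hetero-OMZ} with $\delta=4$ and quota $2L$. In expectation it buys at least $L$ tasks and pays at most $C_{\U}(34L)+\beta(\tau\log_2T+4L/T)$.

\section{Online Mechanism under General Interval Model}
\label{sec:general}
\emph{Hetero-OMG} \cite[Algorithm 6]{zml} has the stages, quotas and price rule of \emph{Hetero-OMZ}, but a user joins the sample only on departure. After each update of the price and quota, it reconsiders the users still present whose bids are at most the new price. Such a user is given as many tasks as its capacity and the quota allow, all at the new price, if this raises its total payment. A higher payment can, however, mean a lower utility.

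\begin{example}\label{ex:omg}
Let $L=T=8$ and $\beta=5$, and let $\delta$ be a positive integer. Take two users with profiles $(1,3,4,3.5)$ and $(2,2,2\delta,4)$.
\end{example}

After step 1 the sample is empty and the quota is 2, so user 1 holds two tasks at price 5. User 2 receives nothing and departs. After step 2 the price is 4 and the quota is 4. Since $16>10$, user 1 is moved to four tasks at price 4. For $\delta=2$, these are exactly the first two steps of the trace printed in \cite[Section IV-A]{zml}. User 1 leaves with utility $4(4-3.5)=2$. By bidding $4.5$, or by reporting departure time 2, it would keep its earlier contract and obtain $2(5-3.5)=3$. Thus both kinds of truthfulness fail.

Frugality fails too. If all users stay until step $T$, the sample remains empty, and every task is bought at price $\beta$ however small the costs are. A different mechanism is therefore needed.

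\subsection{Mechanism Design}
Algorithm \ref{alg:two} starts at an arbitrarily small price $\varepsilon>0$ and changes the price once. Its sample $\U_1$ contains all users with $\hat a_i\le h$, with their full capacities, whether or not they have left. A user who is never accepted has $f_i=0$.

Let $f_i(z)$ be the number of tasks that user $i$ would receive if its bid were $z$ and all else were unchanged. On departure it is paid according to the standard formula \cite{my,at}
\begin{equation}\label{eq:pay}
P_i=b_if_i(b_i)+\int_{b_i}^{\infty}f_i(z)\,dz.
\end{equation}
This depends only on the reports received by step $\hat d_i$. The integrand vanishes for $z>\beta$.

\begin{algorithm}
\caption{\emph{Two-Price}}
\label{alg:two}
\KwIn{$L$, $T$, and $0<\varepsilon\le\beta$}
$p\leftarrow\varepsilon$; $R\leftarrow L$\;
\For{$t=1,\dots,T$}{
  \ForEach{present user $i$ not yet accepted, in order of reported arrival, with ties broken by index}{
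    \If{$b_i\le p$}{
      accept $i$; $f_i\leftarrow\min\{\tau_i,R\}$; $R\leftarrow R-f_i$\;
    }
  }
  pay the departing users by \eqref{eq:pay}\;
  \If{$t=h$}{$p\leftarrow\max\{\varepsilon,\min\{\beta,x_L(\U_1)\}\}$\;}
}
\end{algorithm}

\subsection{Mechanism Analysis}
Let $\pi_{-i}$ be the second price that would be set without user $i$. Note that users may be accepted, with zero tasks, after $R$ has reached 0.

\begin{lemma}\label{lem:mono}
Fix the other reports. If $[a',d']\subseteq[a,d]$ and $z\le z'$, then user $i$ receives at least as many tasks by reporting $(a,d,\tau_i,z)$ as by reporting $(a',d',\tau_i,z')$.
\end{lemma}
\begin{proof}
Call these run 1 and run 2, and let $\pi$ and $\pi'$ be their second prices. Adding entries to a list, or lowering entries, cannot raise its $L$-th smallest entry. Adding copies of $z$ cannot push that entry below the minimum of $z$ and its old value. Hence
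\begin{equation}\label{eq:order}
\min\{z,\pi_{-i}\}\le\pi\le\pi'\le\pi_{-i}.
\end{equation}
We may assume that run 2 accepts $i$, say at step $t'$. If $t'\le h$, then $z\le z'\le\varepsilon$. If $t'>h$, then $z\le z'\le\pi_{-i}$, so $z\le\pi$ by \eqref{eq:order}. In both cases run 1 accepts $i$ by step $t'$.

Prices in run 2 are at least those in run 1, so every other user is accepted in run 2 no later than in run 1. Every user who precedes $i$ in the scanning order of run 1 also does so in run 2. Thus all users accepted before $i$ in run 1 are accepted before $i$ in run 2, and run 1 leaves at least as many tasks for $i$.
\end{proof}

\begin{lemma}\label{lem:basic2}
Two-Price has the four basic properties in the general interval model.
\end{lemma}
\begin{proof}
Consider a user of cost $c$. Let $f(z)$ and $g(z)$ be its allocations at bid $z$ with its true interval and with a reported subinterval. By Lemma \ref{lem:mono}, $g$ is nonincreasing and $g\le f$. The utility of reporting that subinterval and a bid $b$ is
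\[(b-c)g(b)+\int_b^\infty g\ \le\ \int_c^\infty g\ \le\ \int_c^\infty f.\]
The right side is the utility of the true report, and it is nonnegative. A bid of at most $\varepsilon$ is accepted on arrival, which gives consumer sovereignty. Finally, $f_i(z)$ can change only at $\varepsilon$, $\beta$ and the other bids, so $O(n)$ replays of the allocation rule evaluate \eqref{eq:pay}.
\end{proof}

\begin{theorem}\label{thm:general}
In the general interval model, Two-Price has the four basic properties and allocates at most $L$ tasks. Suppose that arrivals are symmetric, costs are at most $\beta$, and $\U$ offers at least $2L$ tasks. Then, for arbitrary departure times:
\begin{enumerate}
\item[(a)] It allocates all $L$ tasks with probability at least $1/2$, and its total payment is always at most $C_{\U_1}(2L+\tau)+\varepsilon L$.
\item[(b)] If arrivals are also steady, its total payment is at most $C_{\U}(9L)+\varepsilon L$ with probability at least $1-\tau/L$, and at most $C_{\U}(9L)+\varepsilon L+\beta\tau$ in expectation.
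\end{enumerate}
\end{theorem}
\begin{proof}
The basic properties are Lemma \ref{lem:basic2}, and $R$ never becomes negative. The second price is at least $\min\{x_L(\U_1),\beta\}$. So Lemma \ref{lem:swap} with $m=L$ shows that all tasks are allocated with probability at least $1/2$.

The function $f_i(z)$ is nonincreasing, and by \eqref{eq:order} it vanishes for $z>\pi_{-i}$. Hence $P_i\le\pi_{-i}f_i$. Removing one user deletes at most $\tau$ entries from the sample, so $\pi_{-i}\le\varepsilon+x_{L+\tau}(\U_1)$. Therefore
\begin{equation}\label{eq:total}
\sum_iP_i\le\min\{\beta L,\ \varepsilon L+L\,x_{L+\tau}(\U_1)\}.
\end{equation}
With \eqref{eq:basic}, this proves (a).

If $\tau>L$, part (b) follows from the bound $\beta L$ in \eqref{eq:total}. Otherwise apply Lemma \ref{lem:cheb} with $M=8L$, $K=2L$ and $t=h$; symmetry and steadiness together force $h=T/2$. Except with probability at most $\tau/L$,
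\[L\,x_{L+\tau}(\U_1)\le L\,x_{2L}(\U_1)\le L\,x_{8L}(\U)\le C_{\U}(9L).\]
The exceptional event adds at most $\beta L\cdot\tau/L=\beta\tau$ to the expected payment.
\end{proof}

As before, doubling the quota gives at least $L$ tasks in expectation when $\U$ offers at least $4L$ tasks.

\section{Related Work}
\label{sec:related}
\subsection{Mechanism Design for Mobile Crowd Sensing}
The model, \emph{Hetero-OMZ} and the five design goals come from Zhao, Ma and Liu \cite{zml}. Our statement numbers and counterexamples refer to their arXiv paper; we have not compared the journal version \cite{zmlj}. Their mechanism builds on the pricing mechanisms of Singer and Mittal \cite{sm}. Lemma \ref{lem:price} is a form of the factor-two guarantee \cite[Lemma 3.1]{sm}. We have proved it directly by the usual median argument, and claim no novelty for it.

Sun \cite{sun} carried the same scheme and last-stage reduction over to submodular requirements, stating the parameters 8 and 24 for the i.i.d.\ and secretary models, and also studied periodic tasks \cite{sun2}. For the companion problem of maximizing value under a fixed budget, see the recent work of Charalampopoulos, Fotakis and Tolias \cite{cft}.

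\subsection{Random Sampling and Online Auctions}
Comparing two random halves with each other is a familiar idea in prior-free auctions. In particular, the sampling auction of Fiat, Goldberg, Hartline and Karlin \cite{fghk} relies on the better half being able to meet the target set by the worse half. Lemma \ref{lem:swap} applies this idea to an order statistic. Our contribution is the observation that it replaces both probabilistic arguments in \cite{zml}.

The payment rule \eqref{eq:pay} is due to Myerson \cite{my} and, in procurement form, to Archer and Tardos \cite{at}. Hajiaghayi, Kleinberg, Mahdian and Parkes \cite{hkmp} showed that monotonicity in the bid and the interval yields truthful online auctions. The idea of letting sampled users who are still present compete when sampling ends comes from Hajiaghayi, Kleinberg and Parkes \cite{hkp}. \emph{Two-Price} combines these ideas.

\section{Conclusions and Future Work}
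\label{sec:end}
Under symmetric arrivals and sufficient supply, the last-stage frugality of \emph{Hetero-OMZ} follows from inequality \eqref{eq:basic} and an exchange of the two halves. The same two facts handle a truthful mechanism for users who wait. With bounded costs and steady arrivals, one variance estimate then controls the expected total payment of both mechanisms up to an additive term. Some additive term is necessary, but we have not determined its best size or the best frugality constant.

\section*{APPENDIX}
\subsection*{A. An Additive Term Is Necessary}
Fix $\alpha$, $L$ and an even $T\ge\alpha L$. Let $T$ identical users of capacity 1 and cost $\eta$ arrive one per step in random order, each leaving at once. Consider any individually rational and truthful mechanism in which the first user wins with probability $\gamma>0$ at some bid $b>0$, as consumer sovereignty is meant to ensure. Neither $b$ nor $\gamma$ depends on $\eta$, because no other bid has been seen.

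By individual rationality at cost $b$, this bid earns an expected payment of at least $\gamma b$. A user of cost $\eta<b$ can thus secure expected utility $\gamma(b-\eta)$. By truthfulness, its true report earns at least this utility, and so at least this payment. But $C_{\U}(\alpha L)=\alpha L\eta$. For small $\eta$, the total payment exceeds $C_{\U}(\alpha L)$ even in expectation.

\subsection*{B. The Value $\delta=2$ Fails in the i.i.d.\ Model}
Let $L=\delta=2$. Take an even number $n\ge4$ of users of capacity 1, with costs independent and uniform on $[1,2]$, and with $n/2$ users in each half. Write $x_s=x_s(\U_1)$. Then $B=x_1+x_2$, and almost surely $x_1<x_2<2x_1$. Hence $p=x_1$ and $\lfloor B/p\rfloor=2$.

For $k=1,2$, the last stage of the budget version buys at least $k$ tasks exactly when the $k$ cheapest users all lie in $\U_2$. The expected number bought is therefore
\[\frac12+\frac12\cdot\frac{n/2-1}{n-1}<\frac34<\frac L2,\]
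contrary to \cite[Lemma 7]{zml}.

\end{document}
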